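\documentclass[onecolumn,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{braket}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ao}{\mathring{A}}

\begin{document}

\title{A Short Proof that Complex Ginibre Hamiltonians Violate\\
Biorthogonal Eigenstate Thermalization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Eigenstate Thermalization Hypothesis (ETH) requires the matrix elements of a simple observable to fluctuate very little from one eigenstate to the next. Cipolloni and Kudler-Flam showed that this fails for matrix elements between the left and right eigenvectors of a complex Ginibre matrix. Their argument combines computer-assisted Weingarten calculus with the overlap theorems of Bourgade and Dubach. We give a short proof that assumes neither. The law of a single overlap follows from a monotonicity argument, and the joint moments of two overlaps from Wick's theorem and one integration by parts. The results hold for eigenvalues in the bulk of the spectrum, at any separation, with errors that are small for observables of large effective rank. For such observables we also prove the Ginibre case of the heavy-tailed limit law that Cipolloni and Kudler-Flam conjectured.
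\end{abstract}

\maketitle

\textit{Introduction.}---An isolated quantum system can appear thermal even though its state stays pure. The usual explanation is the Eigenstate Thermalization Hypothesis (ETH) \cite{ETH}. It says that in the energy eigenbasis a simple observable is a smooth diagonal matrix, up to entries of size $N^{-1/2}$, where $N$ is the dimension of the Hilbert space. For Wigner matrices this is a theorem \cite{CES}.

Dissipation leads to non-Hermitian Hamiltonians, whose left and right eigenvectors differ and are normalized by $\braket{L_i|R_j}=\delta_{ij}$. Cipolloni and Kudler-Flam \cite{CK} found that the ETH then breaks down for $A_{ij}:=\bra{L_i}A\ket{R_j}$. In the complex Ginibre ensemble they proved that (1) the diagonal elements have fluctuations of order one, (2) so do the off-diagonal elements, and (3) the fluctuations at nearby eigenvalues are strongly correlated.

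In this Letter, we give an elementary proof of all three statements. Let $H$ be an $N\times N$ matrix of independent centered complex Gaussians of variance $1/N$, with eigenvalues $\lambda_i$ listed in random order. For a deterministic $A$ with traceless part $\Ao:=A-N^{-1}\Tr A\neq0$, put
\begin{equation}
\sigma^2:=\frac{\Tr\Ao^\dagger\Ao}{N},\qquad
\epsilon:=\frac{\Tr[(\Ao^\dagger\Ao)^2]}{(\Tr\Ao^\dagger\Ao)^2}\in\Big[\frac1N,1\Big].
\end{equation}
The number $1/\epsilon$ is an effective rank. A bounded observable with $\sigma$ of order one, such as a number operator on one fermionic site, has $\epsilon=\Oh(1/N)$. We fix $0<\kappa<1/2$ and condition on $\lambda_1$, or on $\lambda_1\ne\lambda_2$ when two eigenvalues appear. The symbol $\E$ denotes this conditional expectation. The conditioned eigenvalues are always taken in the bulk, and $s$ measures their separation:
\begin{equation}
\theta_i:=1-|\lambda_i|^2\ge N^{-1/2+\kappa},\qquad s:=N|\lambda_1-\lambda_2|^2 .
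\label{bulk}
\end{equation}
With $\eta:=\epsilon+N^{-2\kappa}$, we prove that as $N\to\infty$, uniformly in $A$ and in the eigenvalues,
\begin{align}
\E\,|A_{11}-N^{-1}\Tr A|^2&=\sigma^2\theta_1\,(1+o(1)),\label{main1}\\
\E\,|A_{12}A_{21}|^2&=\sigma^4\theta_1\theta_2\Big(\frac1{1-e^{-s}}+\frac2{s^2}\Big)(1+\Oh(\eta)),\label{main2}\\
\E\,\Cov_U\big(|\Ao_{11}|^2,|\Ao_{22}|^2\big)&=\sigma^4\theta_1\theta_2\Big(\frac{1+\Oh(\eta)}{s^2}+\Oh(\epsilon)\Big).\label{main3}
\end{align}
As in \cite{CK}, the subscript $U$ refers to the average over unitary rotations of $H$. The five formulas of \cite{CK} for this partial average are Eqs.~\eqref{diag}, \eqref{off1}, \eqref{off2} and \eqref{cov} below. We also prove their conjectured limit law \eqref{law} when $\epsilon\to0$.

The proof in \cite{CK} has two parts. A Weingarten sum of 576 terms, evaluated by computer, reduces the problem to the overlaps of Chalker and Mehlig \cite{CM},
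\begin{equation}
O_{ij}:=\braket{R_j|R_i}\braket{L_i|L_j}.
\end{equation}
The law of $O_{11}$ and the means of $|O_{12}|^2$ and $O_{11}O_{22}$ are then quoted from Bourgade and Dubach \cite{BD}. Most of the difficulty lies in this second part. It takes some thirty pages and uses eigenvalue rigidity, a translation invariance theorem for conditioned point processes, and the exact solution of a recurrence with polynomial coefficients. Fyodorov \cite{F18} found the law of $O_{11}$ at finite $N$ by supersymmetry and computer algebra. Mean overlaps at finite $N$ were computed in \cite{ATTZ}, and correlations at macroscopic separation in \cite{CR}. More recently, overlaps and their correlations have been related to eigenvalue statistics by the nonrigorous replica method \cite{FL,F26,CXR}. Here we derive both parts by hand, starting from the triangular form of a Gaussian matrix.

\textit{Ginibre Eigenvectors.}---Call a vector or matrix \emph{standard} if its entries are independent centered complex Gaussians of variance one, and write $\E_0$ for averages over standard variables. We quote one classical fact \cite{Ginibre}. A standard square matrix is distributed as $UTU^\dagger$, where $U$ is Haar unitary and independent of the upper triangular matrix $T$. The entries of $T$ above the diagonal are standard and independent of the diagonal $(z_1,z_2,\dots)$, whose density is proportional to $\prod_{i<j}|z_i-z_j|^2e^{-\sum_i|z_i|^2}$.

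We apply this to $\sqrt N H$, so that $z_i=\sqrt N\lambda_i$, and set $x_i:=|z_i|^2$ and $\omega:=z_1-z_2$. Thus $s=|\omega|^2$. The overlaps depend only on $T$, and $\E_U$ is the average over $U$ at fixed $T$.

Fix the first one or two diagonal entries of $T$. The remaining diagonal block is the triangular form of a standard $n\times n$ matrix $G$, reweighted by the Vandermonde factors that tie it to the fixed entries. Rotating this block by a Haar unitary changes neither the overlaps nor the law of the rows above it. We may therefore compute overlaps from the partial Schur forms \cite{EKS,F18}
\begin{equation}
\begin{pmatrix}z_1&w\\0&G\end{pmatrix}\quad(n=N-1),\qquad\qquad
\begin{pmatrix}z_1&\tau&w'\\0&z_2&w\\0&0&G\end{pmatrix}\quad(n=N-2).
\label{schur}
\end{equation}
Here $\tau,w',w,G$ are standard and independent, with the extra weight $|f_1|^2/D_n$ in the first case and $|f_1f_2|^2/F_n$ in the second, where $f(z):=\det(z-G)$ and $f_i:=f(z_i)$. The normalizations are
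\begin{equation}
D_n=\E_0|f_1|^2=n!\sum_{j=0}^n\frac{x_1^j}{j!},\qquad
F_n=\E_0|f_1f_2|^2=n!\,(n+1)!\sum_{0\le j<k\le n+1}\frac{|z_1^jz_2^k-z_1^kz_2^j|^2}{s\,j!\,k!}.
\label{DF}
\end{equation}
To see this, multiply $f_1$ or $\omega f_1f_2$ by the Vandermonde determinant of the eigenvalues of $G$. The product is a larger Vandermonde determinant. Expand it along the rows containing the $z_i$ and use $\E_0\,\zeta^j\bar\zeta^k=j!\,\delta_{jk}$.

Our main device is to enlarge $G$ by one row and one column; a related recursion for $f$ appears in \cite{KV}. Let $X=\binom{w}{G}$, with rows labeled $0,\dots,n$ and columns $1,\dots,n$, and let $J_{jk}=\delta_{jk}$ have the same shape. With the adjugate $K(z):=f(z)(z-G)^{-1}$, define the row vector $\ell(z):=(f(z),\,wK(z))$. For every column $g\in\mathbb C^{n+1}$ and every $k\ge1$,
\begin{equation}
\ell(z)\,g=\det[\,g,\;zJ-X\,],\qquad \sum_{j=0}^n\ell_j(z)X_{jk}=z\,\ell_k(z).
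\label{ell}
\end{equation}
The first identity is the Schur complement formula, and the second is $K(z)(z-G)=f(z)$. If $g$ is standard, then $[g,X]$ is a standard matrix of size $n+1$, with characteristic polynomial
\begin{equation}
f^+(z)=zf(z)-\ell(z)\,g .
\label{border}
\end{equation}

\textit{Overlap of One Eigenvector.}---Let $\gamma_2$ have density $te^{-t}$ on $t>0$. We show that
\begin{equation}
\frac{O_{11}}{N\theta_1}\to\frac1{\gamma_2}\ \text{ in distribution},\qquad \frac{\E\,O_{11}}{N\theta_1}\to1 .
\label{one}
\end{equation}
The idea is to bound $O_{11}$ from above by an explicit random variable, and then to see that the mean leaves no room between the two.

Write $z=z_1$, $x=x_1$ and $\nu:=N-x=N\theta_1$. The first matrix in \eqref{schur} has right eigenvector $(1,0)^T$ and left eigenvector $\ell(z)/f_1=(1,y)$, where $y=w(z-G)^{-1}$. By \eqref{border}, $D_{n+1}=xD_n+\E_0\|\ell(z)\|^2$. Hence \eqref{DF} gives
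\begin{equation}
\E\,O_{11}=\frac{D_N}{D_{N-1}}-x\ \ge\ \nu .
\label{mean}
\end{equation}

Next change variables from $w$ to the eigenvector $y$, in the spirit of the Kac-Rice method \cite{F25}. The Jacobian is $|f_1|^2$, so $y$ has density proportional to $\E_0[\,|f_1|^4e^{-\|y(z-G)\|^2}]$. By unitary invariance this depends only on $q:=1/O_{11}=1/(1+\|y\|^2)$, and we may take $y$ along $e_1$. The exponential then involves only the first row $r$ of $z-G$. It combines with the Gaussian weight of that row through
\begin{equation}
\|r-ze_1\|^2+(q^{-1}-1)\|r\|^2=\|q^{-1/2}r-\sqrt q\,ze_1\|^2+x-xq .
\end{equation}
Rescaling $r$ by $\sqrt q$ produces a factor $q^n$ from the measure and $q^2$ from $|f_1|^4$. The radial measure of $y$ is proportional to $(1-q)^{n-1}q^{-n-1}dq$. So the density of $q$ on $(0,1)$ is proportional to
\begin{equation}
q(1-q)^{N-2}e^{xq}\,\Omega(q),\qquad
\Omega(q):=\E_0\big|\det\big(\operatorname{diag}(\sqrt q\,z,z,\dots,z)-G\big)\big|^4 .
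\label{density}
\end{equation}
This has the form of the exact density in \cite{F18}, but we will not need to evaluate $\Omega$. Given all rows but the first, the determinant is a complex Gaussian with mean $\sqrt q\,\mu$ and variance $\rho$, where $\mu$ and $\rho$ do not depend on $q$. Its fourth absolute moment is $q^2|\mu|^4+4q|\mu|^2\rho+2\rho^2$. Thus $\Omega$ is nondecreasing.

Let $q_0$ have the density \eqref{density} with $\Omega$ removed. A nondecreasing weight makes a random variable stochastically larger, so we can couple the two with $q\ge q_0$, that is, $O_{11}\le1/q_0$. The density of $t=\nu q_0$ is proportional to $t(1-t/\nu)_+^{N-2}e^{xt/\nu}$. This function is at most $te^{-t/2}$ once $\nu\ge4$, and it tends to $te^{-t}$ because $N/\nu^2\to0$. By dominated convergence, $\nu q_0\to\gamma_2$ in distribution and $\E(\nu q_0)^{-1}\to1$. With \eqref{mean},
\begin{equation}
\E\,\Big|\frac1{\nu q_0}-\frac{O_{11}}\nu\Big|=\E\,\frac1{\nu q_0}-\frac{\E\,O_{11}}{\nu}\le\E\,\frac1{\nu q_0}-1\to0,
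\end{equation}
which proves \eqref{one}.

\textit{Overlaps of Two Eigenvectors.}---Let $m:=(N-x_1)(N-x_2)=N^2\theta_1\theta_2$. We show that, for all separations $s>0$,
\begin{equation}
\E|O_{12}|^2=\frac m{s^2}\big(1+\Oh(N^{-2\kappa})\big),\qquad
\E\,O_{11}O_{22}=m\Big(\frac1{s^2}+\frac1{1-e^{-s}}\Big)\big(1+\Oh(N^{-2\kappa})\big).
\label{two}
\end{equation}
These are the asymptotics of Theorem 1.4 in \cite{BD}, where $s$ is confined to a microscopic or mesoscopic window. We first reduce both moments to
\begin{equation}
P:=\E_0\|u\|^2\|v\|^2,\qquad Q:=\E_0|uv^\dagger|^2,\qquad S:=P+Q,\qquad\text{where } u:=\ell(z_1),\ v:=\ell(z_2).
\end{equation}
We then find two linear equations for $P$ and $Q$ in terms of the known function $F$.

(i) \emph{Reduction.} Put $K_i:=K(z_i)$, $\beta:=\tau/\omega$ and $t:=|\beta|^2$, so that $\E_0t=1/s$ and $\E_0t^2=2/s^2$. The second matrix in \eqref{schur} has the eigenvectors
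\begin{equation}
\begin{aligned}
\ket{R_1}&=(1,0,0)^T,& f_1\bra{L_1}&=\big(f_1,\ \beta f_1,\ (w'+\beta w)K_1\big),\\
\ket{R_2}&=(-\beta,1,0)^T,\qquad& f_2\bra{L_2}&=\big(0,\ f_2,\ wK_2\big).
\end{aligned}
\end{equation}
In particular $\|R_1\|^2\|R_2\|^2=1+t$ and $|\braket{R_1|R_2}|^2=t$. Let $\alpha_{ij}:=f_i\bar f_j+\Tr K_iK_j^\dagger$ and
\begin{equation}
a:=\E_0\,\alpha_{11}\alpha_{22},\qquad
b:=\E_0\|K_1^\dagger K_2\|_{\rm HS}^2=\E_0\|K_1K_2^\dagger\|_{\rm HS}^2,\qquad
c:=\E_0|\alpha_{12}|^2 .
\end{equation}
The two forms of $b$ are exchanged by $G\to G^T$. The entries of $w'+\beta w$ have variance $1+t$, and covariance $\beta$ with those of $w$. Wick's theorem in these two rows gives, at fixed $t$,
\begin{equation}
\E_0\,|f_1f_2|^2\|L_1\|^2\|L_2\|^2=(1+t)a+tb,\qquad
\E_0\,|f_1f_2|^2|\braket{L_1|L_2}|^2=tc+(1+t)b .
\label{wick}
\end{equation}
In the same way, Wick's theorem in $w$ gives $P=a+b$ and $Q=b+c$.

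Transposing $H$ preserves its law and its eigenvalues, and exchanges left and right eigenvectors. Hence $\|R_1\|^2\|R_2\|^2|\braket{L_1|L_2}|^2$ and $|\braket{R_1|R_2}|^2\|L_1\|^2\|L_2\|^2$ have the same conditional mean. By \eqref{wick}, this says $(a-c)\,\E_0(t+t^2)=b\,\E_0(1+2t)$, or
\begin{equation}
a-c=sb .
\end{equation}
Both sides are polynomials in the $z_i$ and $\bar z_i$, so this holds everywhere and not only almost everywhere. It gives $S=2a+(2-s)b$. Now multiply the two formulas in \eqref{wick} by $1+t$ and by $t$ respectively, and average over $t$:
\begin{equation}
F_n\,\E\,O_{11}O_{22}=P+\frac{1+s}{s^2}\,S,\qquad F_n\,\E|O_{12}|^2=\frac S{s^2}.
\label{reduce}
\end{equation}

(ii) \emph{First equation.} Let $h_1:=ug$ and $h_2:=vg$ with $g$ standard, so that $\E_0|h_1h_2|^2=S$. By \eqref{border},
\begin{equation}
f_1^+f_2^+=z_1z_2f_1f_2-Z+h_1h_2,\qquad Z:=z_1f_1h_2+z_2h_1f_2 .
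\end{equation}
The three terms have different degrees in $g$ and are therefore orthogonal. With $W_1:=\E_0\,f_1h_2\bar Z$ and $W_2:=\E_0\,h_1f_2\bar Z$, we get $F_{n+1}=x_1x_2F_n+z_1W_1+z_2W_2+S$.

Write $\partial_i:=\partial/\partial z_i$, with $\bar z_i$ held fixed. The derivative of $f^+$ is a sum of $n+1$ exchangeable principal minors, one of which is $f$. Thus
\begin{equation}
\frac{\partial_2F_{n+1}}{n+1}=\E_0\,f_1^+f_2\,\overline{f_1^+f_2^+}=\bar z_2x_1F_n+W_2,
\label{W}
\end{equation}
and similarly with $1\leftrightarrow2$. Eliminating $W_1$ and $W_2$ yields
\begin{equation}
P+Q=S=F_{n+1}-\frac{(z_1\partial_1+z_2\partial_2)F_{n+1}}{n+1}+x_1x_2F_n .
\label{S}
\end{equation}

(iii) \emph{Second equation.} We claim that
\begin{equation}
\bar z_2P+\bar z_1Q=W_2+\partial_2S .
\label{ward}
\end{equation}
The left side is $\E_0\sum_{i,k}u_iv_k\,\overline{(z_2u_iv_k+z_1v_iu_k)}$. Since $u_0=f_1$ and $v_0=f_2$, the terms with $k=0$ add up to $W_2$. For $k\ge1$, Eq.~\eqref{ell} turns the bracket into $\sum_j\Sigma_{ij}X_{jk}$, where $\Sigma_{ij}:=u_iv_j+v_iu_j$ is symmetric. Gaussian integration by parts replaces $\bar X_{jk}$ by $\partial/\partial X_{jk}$, which annihilates $\bar\Sigma$. So the terms with $k\ge1$ add up to
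\begin{equation}
\E_0\sum_{i,j}\bar\Sigma_{ij}\sum_{k\ge1}\Big(v_k\frac{\partial u_i}{\partial X_{jk}}+u_i\frac{\partial v_k}{\partial X_{jk}}\Big).
\end{equation}
By \eqref{ell}, $-\partial\ell_i/\partial X_{jk}$ is a determinant with $e_i$ in column $0$ and $e_j$ in column $k$. It is therefore antisymmetric in $i$ and $j$, and the first term drops out. The same antisymmetry gives $\sum_k\partial v_k/\partial X_{jk}=-\sum_k\partial v_j/\partial X_{kk}=\partial_2v_j$. What remains is $\E_0\sum_{i,j}\bar\Sigma_{ij}u_i\,\partial_2v_j$. This equals $\partial_2S$, because $S=\E_0\sum_{i,j}\bar\Sigma_{ij}u_iv_j$. This proves \eqref{ward}, and substituting $Q=S-P$ gives
\begin{equation}
sP=\omega\,(\bar z_1S-\partial_2S-W_2).
\label{P}
\end{equation}

(iv) \emph{Evaluation.} Everything so far is exact at finite $N$. Divide $F_n,F_{n+1},P,S,W_2$ by $n!\,(n+1)!$, which does not affect the identities above. Without its cutoff, the sum for $F_n$ in \eqref{DF} is
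\begin{equation}
\Phi:=\frac{\mathcal E-\mathcal E'}s,\qquad \mathcal E:=e^{x_1+x_2},\qquad \mathcal E':=e^{z_1\bar z_2+z_2\bar z_1}=e^{-s}\mathcal E .
\end{equation}
Write $\simeq$ for equality up to $\Oh(N^{-C}\Phi)$ for every $C$. Then $F_n\simeq\Phi$ and $F_{n+1}\simeq N(N-1)\Phi$, and these relations may be differentiated twice in $z_1,z_2$.

Indeed, the omitted terms have $k\ge N$. Put $r_i:=|z_i|+N^{-1/2}$, with $r_1\ge r_2$ say. The quotient $(z_1^jz_2^k-z_1^kz_2^j)/\omega$ is a sum of at most $k$ monomials, each bounded by $r_1^{k-1}r_2^j$, and each derivative multiplies this bound by at most $k\sqrt N$. The omitted sum and its first two derivatives are thus bounded by $N^2e^{r_2^2}\sum_{k\ge N}k^4r_1^{2k}/k!$. We have $r_i^2\le x_i+3$ and $N-x_i\ge N^{1/2+\kappa}$. The Chernoff bound $\sum_{k\ge p}r^{2k}/k!\le e^{r^2-(p-r^2)^2/2p}$, used with $p=N-4$, then shows that this is at most $N^{\Oh(1)}e^{-N^{2\kappa}/3}\mathcal E$. Finally, $\mathcal E\le(1+s)\Phi\le(1+4N)\Phi$.

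Equations \eqref{W}, \eqref{S} and \eqref{P} have polynomially bounded coefficients and involve no division by $\omega$, so we may substitute $\Phi$ into them. Using $(z_1\partial_1+z_2\partial_2)s=s$, we obtain
\begin{equation}
S\simeq m\Phi-N\mathcal E',\qquad W_2\simeq N\partial_2\Phi-\bar z_2x_1\Phi ,
\end{equation}
and then
\begin{equation}
sP\simeq m\,\omega(\bar z_1-\partial_2)\Phi+N\,\omega(\bar z_2-\partial_2)\Phi=m(\mathcal E-\Phi)+N(\mathcal E'-\Phi).
\end{equation}
Hence $sP+S\simeq m\mathcal E-N\Phi$. By \eqref{reduce}, up to additive errors smaller than any power of $N$,
\begin{equation}
s^2\,\E|O_{12}|^2=m-\frac{Ns}{e^s-1},\qquad
s\,\E\big[O_{11}O_{22}-|O_{12}|^2\big]=\frac{ms}{1-e^{-s}}-N .
\label{sharp}
\end{equation}
Since $N/m\le N^{-2\kappa}$ and $s/(e^s-1)\le1\le s/(1-e^{-s})$, this proves \eqref{two}.

\textit{Unitary Averages.}---We now pass from overlaps to observables. Conjugation by $U$ acts irreducibly on the $(N^2-1)$-dimensional space of traceless matrices. For traceless $A_1,A_2$ and arbitrary $M_1,M_2$, Schur orthogonality therefore gives $\E_U\,U^\dagger A_1U=0$ and
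\begin{equation}
\E_U\Tr(M_1U^\dagger A_1U)\Tr(M_2U^\dagger A_2U)=\frac{\Tr A_1A_2}{N^2-1}\Big(\Tr M_1M_2-\frac{\Tr M_1\Tr M_2}N\Big).
\label{second}
\end{equation}

For fourth moments, let $A_1,\dots,A_4\in\{\Ao,\Ao^\dagger\}$, and let $\phi_k,\psi_k$ be vectors in a common subspace of dimension $d\le4$. We claim that
\begin{equation}
\E_U\prod_{k=1}^4\bra{\phi_k}U^\dagger A_kU\ket{\psi_k}
=\sum_{\text{pairings}}\ \prod_{\{k,l\}}\frac{\Tr A_kA_l}{N^2}\braket{\phi_k|\psi_l}\braket{\phi_l|\psi_k}
+\Oh\Big(\frac{\epsilon\sigma^4}{N^2}\prod_{k}\|\phi_k\|\|\psi_k\|\Big),
\label{fourth}
\end{equation}
where the sum runs over the three pairings of $\{1,2,3,4\}$.

We may take unit vectors. On their subspace $U$ acts as a uniformly distributed $N\times d$ isometry $V$. We use the familiar realization of $V$ through the polar decomposition $Y=V(1+\Delta)$, where $\sqrt N\,Y$ is a standard $N\times d$ matrix \cite{Eaton}. By unitary invariance, $V$ is independent of the Hermitian matrix $\Delta$.

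With $Y$ in place of $V$, Wick's theorem gives $N^{-4}$ times a sum over permutations of the four factors, with one trace for each cycle. Permutations with a fixed point vanish because $\Tr A_k=0$. The six $4$-cycles each contribute at most $N^{-4}\Tr[(\Ao^\dagger\Ao)^2]=\epsilon\sigma^4/N^2$, by H\"older's inequality. The rest are the three pairings, so \eqref{fourth} holds for $Y$. In particular $\E\|Y^\dagger\Ao Y\|^4=\Oh(\sigma^4/N^2)$.

It remains to remove $\Delta$. From $2\Delta+\Delta^2=Y^\dagger Y-1$ and $1+\Delta\ge0$ we get $\|\Delta\|\le\|Y^\dagger Y-1\|$. Hence $\E\|\Delta\|^k=\Oh(N^{-k/2})$ and $\E\Delta=-\tfrac12\E\Delta^2=\Oh(1/N)$. Let $B:=V^\dagger\Ao V$. The event $\|\Delta\|\le1/2$ is independent of $B$, has probability tending to one, and implies $\|B\|\le4\|Y^\dagger\Ao Y\|$. Therefore
\begin{equation}
\E\|B\|^4=\Oh(\sigma^4/N^2).
\label{B}
\end{equation}
Now expand the product of four matrix elements in powers of $\Delta$, using $Y^\dagger\Ao Y=(1+\Delta)B(1+\Delta)$. By independence, every term containing $\Delta$ has mean $\Oh(\sigma^4/N^3)$. Since $\epsilon\ge1/N$, this proves \eqref{fourth}.

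\textit{Diagonal ETH.}---Take $A_1=A_2^\dagger=\Ao$ and $M_1=M_2^\dagger=\ket{R_1}\bra{L_1}$ in \eqref{second}, with the eigenvectors of $T$. This gives the exact formulas
\begin{equation}
\E_UA_{11}=\frac{\Tr A}N,\qquad
\E_U|A_{11}|^2=\frac{|\Tr A|^2}{N^2}+\sigma^2\,\frac{NO_{11}-1}{N^2-1}.
\label{diag}
\end{equation}
Together with \eqref{one} they prove \eqref{main1}. The variance is $\sigma^2\theta_1$, whereas the ETH would require it to be of order $1/N$.

The whole distribution is also within reach. If $\epsilon\to0$, then
\begin{equation}
\frac{A_{11}-N^{-1}\Tr A}{\sigma\sqrt{\theta_1}}\to\frac{\xi}{\sqrt{\gamma_2}}\quad\text{in distribution},
\label{law}
\end{equation}
where $\xi$ is standard and independent of $\gamma_2$. To prove this, normalize $\|R_1\|=1$. Then $\ket{L_1}=\ket{R_1}+\sqrt{O_{11}-1}\ket{e}$ for a unit vector $e\perp R_1$. In the basis $(R_1,e)$,
\begin{equation}
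A_{11}-N^{-1}\Tr A=B_{11}+\sqrt{O_{11}-1}\,B_{21},
\end{equation}
where $B$ is as above with $d=2$ and is independent of $O_{11}$. By \eqref{B}, $B_{11}$ is negligible on the scale $\sigma\sqrt{\theta_1}$. Since $\Delta\to0$, the same bound shows that $\sqrt N(B_{21}-Y_2^\dagger\Ao Y_1)/\sigma\to0$ in probability, where $Y_1,Y_2$ are the columns of $Y$. Conditioning on $Y_1$ gives $\sqrt N\,Y_2^\dagger\Ao Y_1=\xi\,\|\Ao Y_1\|$, and $\|\Ao Y_1\|^2/\sigma^2$ has mean $1$ and variance $\epsilon$. Thus $\sqrt NB_{21}/\sigma\to\xi$, and \eqref{law} follows from \eqref{one}.

The variable $|\xi|^2/\gamma_2$ exceeds $t$ with probability $\E\,e^{-t\gamma_2}=(1+t)^{-2}$, so its density is $2/(1+t)^3$. This is the law conjectured in \cite{CK}, with $\Ao$ in place of $A$ in the normalization. For a Gaussian random observable, the corresponding mixture was already noted in \cite{F18}.

\textit{Off-Diagonal ETH.}---Following \cite{CK}, we study the product $A_{12}A_{21}$, which does not depend on how the eigenvectors are scaled. By biorthogonality it depends only on $\Ao$. Taking $A_1=A_2=\Ao$, $M_1=\ket{R_2}\bra{L_1}$ and $M_2=\ket{R_1}\bra{L_2}$ in \eqref{second} gives
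\begin{equation}
\E_U\,A_{12}A_{21}=\frac{\Tr\Ao^2}{N^2-1}.
\label{off1}
\end{equation}
For its size, apply \eqref{fourth} to $A_{12}A_{21}\overline{A_{12}}\,\overline{A_{21}}$. The product of the eight norms is $O_{11}O_{22}$. Pairing $A_{12}$ with $\overline{A_{12}}$ contributes $\sigma^4O_{11}O_{22}/N^2$. Pairing it with $\overline{A_{21}}$ contributes $\sigma^4|O_{12}|^2/N^2$. Pairing it with $A_{21}$ contributes $|\Tr\Ao^2|^2/N^4\le\sigma^4/N^2$. Hence
\begin{equation}
\E_U|A_{12}A_{21}|^2=\frac{\sigma^4}{N^2}\Big(O_{11}O_{22}+|O_{12}|^2+\Oh(1+\epsilon\,O_{11}O_{22})\Big).
\label{off2}
\end{equation}
The leading terms are those of \cite{CK}, where $A$ must again be read as its traceless part. Averaging with \eqref{two} proves \eqref{main2}.

\textit{Correlations Between Nearby Eigenvalues.}---Finally, apply \eqref{fourth} to $|\Ao_{11}\Ao_{22}|^2$. Two of the pairings contribute $\sigma^4O_{11}O_{22}/N^2$ and $\sigma^4|O_{12}|^2/N^2$ as before. The third vanishes because $\braket{L_1|R_2}=0$. By \eqref{diag} and $O_{ii}\ge1$, we also have $\E_U|\Ao_{ii}|^2=\sigma^2N^{-1}O_{ii}(1+\Oh(1/N))$. Subtracting the product of these means leaves
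\begin{equation}
\Cov_U\big(|\Ao_{11}|^2,|\Ao_{22}|^2\big)=\frac{\sigma^4}{N^2}\Big(|O_{12}|^2+\Oh(\epsilon\,O_{11}O_{22})\Big).
\label{cov}
\end{equation}
This is the leading-order formula of \cite{CK}, now with an error term. Averaging with \eqref{two} and using $(1-e^{-s})^{-1}\le2+s^{-2}$ proves \eqref{main3}. For small $\epsilon$, and in units of $\sigma^4\theta_1\theta_2$, the correlation is of order one when $|\lambda_1-\lambda_2|\sim N^{-1/2}$. It decays as $s^{-2}$ while $s\ll\epsilon^{-1/2}$, and is $\Oh(\epsilon)$ for $s\gtrsim\epsilon^{-1/2}$.

\textit{Universality.}---Equations \eqref{diag}, \eqref{off1}, \eqref{off2} and \eqref{cov} hold for any fixed $T$ with simple spectrum, so they apply to other unitarily invariant ensembles. Our treatment of the overlaps does use Gaussian entries. For matrices with independent entries, the universality of the law of $O_{11}$ and Gaussian eigenvector statistics have been established by other methods \cite{Osman,DYYY}. The statements in \cite{CK} about non-Gaussian ensembles and the Sachdev-Ye-Kitaev model rest on numerics and heuristics, and we do not prove them here.

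\textit{Discussion.}---We have derived the failure of the ETH for biorthogonal matrix elements in the bulk of the complex Ginibre ensemble, together with the overlap asymptotics on which it rests. Three observations keep the argument short. (1) The only hard factor in the density of $1/O_{11}$ is monotone, so the mean of $O_{11}$ determines the limit law. (2) Transposition symmetry reduces the pair moments to two unknowns, which are fixed by adding a column and integrating by parts. (3) For traceless observables of large effective rank, only three Wick pairings survive the unitary average. The second observation also gives \eqref{sharp}, which is accurate to all orders in $1/N$ at every separation in the bulk. It would be interesting to know whether identities like \eqref{ward} determine the joint moments of three or more overlaps.

\end{document}
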